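# A SHORT PROOF OF THE CHARACTERIZATION THEOREM FOR DISCRETE PIECEWISE MONOTONIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Demetriou's characterization theorem shows that a best approximation to $n$ data with at most $k$ monotonic sections can be found by dynamic programming, when the distance is a sum of strictly convex functions of the errors. We prove the theorem from the definitions, by one truncation and one inequality. No result on monotonic approximation is used. Convexity is not needed either: it suffices that each error function be continuous, vanish at zero, and increase strictly away from zero. The theorem involves the last turning point of an approximation, which may not be unique. Its equation always holds for a suitable choice of this point, and it holds for every choice if the error functions are also convex and differentiable at zero. An example shows that strict convexity alone does not allow every choice.

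## 1. INTRODUCTION

Piecewise monotonic approximation smooths a sequence of data by limiting the number of its turning points, whose positions are unknowns of the calculation. Demetriou and Powell [7] solved the least squares problem by dividing the data into sections that are fitted separately. Demetriou [4, Theorem 1] established this decomposition for sums of strictly convex, possibly nondifferentiable, functions of the errors. His later papers treat the $l_1$ case [5] and return to least squares [6]. The case of two sections is unimodal regression, for which see Bro and Sidiropoulos [1] and Stout [8]. Our purpose is to give a short and self-contained proof of the theorem of [4].

Let $\varphi\in\mathbb R^n$ be the data. Intervals of indices consist of integers, $\mathbf y[p,q]$ denotes the block $(y_p,\dots,y_q)$, and monotonicity of sequences is meant in the weak sense. For positive integers $m$ and $q$, let $\mathbb Y(m,q)$ be the set of $\mathbf y\in\mathbb R^q$ for which there are *integer variables*

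$$
1=t_0\le t_1\le\dots\le t_m=q \tag{1.1}
$$

such that the $j$th section $\mathbf y[t_{j-1},t_j]$ increases for odd $j$ and decreases for even $j$. Replacing each $t_j$ by $\min(t_j,s)$ shows that an initial block $\mathbf y[1,s]$ of such a vector belongs to $\mathbb Y(m,s)$. The vectors of $\mathbb Y(k,n)$ are called *feasible*. A feasible vector may have several sequences (1.1), and any value of $t_{k-1}$ that occurs in one of them is called *admissible* for that vector.

Throughout the paper the error functions $h_1,\dots,h_n$ satisfy the following condition.

**(H)** *Each $h_i:\mathbb R\to\mathbb R$ is continuous, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, and $h_i(0)=0$.*

The functions in [4] are continuous and strictly convex with least value $h_i(0)=0$, so they satisfy (H). We write

$$
e_i(x)=h_i(\varphi_i-x),\qquad \Phi(\mathbf y)=\sum_i e_i(y_i), \tag{1.2}
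$$

where the sum runs over the indices of the vector or block $\mathbf y$. A feasible vector is *optimal* if it minimizes $\Phi$ on $\mathbb Y(k,n)$. All the minima of $\Phi$ below are attained. Indeed, the constraint sets are closed, and clipping the components to the range between $\min_i\varphi_i$ and $\max_i\varphi_i$ preserves the constraints without increasing $\Phi$.

The only earlier proof we know at the generality of [4] is the one given there. It depends on two imported results: a lemma on the active constraints of a best monotonic approximation, taken from [3], and a lemma on the sections and turning points of an optimal vector, derived from [7]. We use neither.

The theorem is proved in §2. Section 3 determines which admissible values of $t_{k-1}$ satisfy its equation, a point on which the statement in [4] needs a qualification. Section 4 recovers the restriction of the search to the turning points of the data, and §5 contains some remarks. The proof in §2 does not depend on the later sections.

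## 2. THE RECURRENCE FORMULA

This section proves the characterization theorem, after two short lemmas. From now on $k\ge2$. Let $\gamma(m,q)$ be the least value of $\Phi$ on $\mathbb Y(m,q)$. Let $d(p,q)$ be its least value on the blocks $(y_p,\dots,y_q)$ that have the direction of the $k$th section, that is, increasing for odd $k$ and decreasing for even $k$. We put

$$
F(s)=\gamma(k-1,s)+d(s,n),\qquad 1\le s\le n. \tag{2.1}
$$

The difficulty is that both terms of $F(s)$ fit the datum $\varphi_s$, so the two fits may disagree at $s$, and the error there is counted twice. Disjoint blocks, on the other hand, can always be joined. This observation is used in [4, (2.8)–(2.9)] and, for two sections, in [8].

**Lemma 1.** *Let $m\ge2$, $\mathbf w\in\mathbb R^q$ and $0\le s\le q$. If $\mathbf w[1,s]\in\mathbb Y(m-1,s)$ and $\mathbf w[s+1,q]$ has the direction of the $m$th section, then $\mathbf w\in\mathbb Y(m,q)$. A condition on an empty block is void.*

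*Proof.* If $s=0$ or $s=q$, let the unused sections be single points. Otherwise the pair $(w_s,w_{s+1})$ has the direction of section $m$ or that of section $m-1$. Take $t_{m-1}=s$ in the first case and $t_{m-1}=s+1$ in the second. $\square$

The second lemma contains the main idea. We cut off the last peak at the highest level that the approximation and the data both reach at a common index.

**Lemma 2.** *Every optimal $\mathbf y$ has an admissible value $t$ such that $y_t=\varphi_t$.*

*Proof.* Let $k$ be even; for odd $k$, reverse the order of the real values throughout. Choose integer variables for $\mathbf y$ and put $p=t_{k-2}$, so that $\mathbf y[p,n]$ increases and then decreases. Let $t$ be any index that attains

$$
c=\max_{p\le i\le n}\ \min(y_i,\varphi_i), \tag{2.2}
$$

and define

$$
z_i=\begin{cases} y_i, & i<p,\\ \varphi_t, & i=t,\\ \min(y_i,c), & \text{otherwise.}\end{cases} \tag{2.3}
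$$

The sequence $\min(y_i,c)$, $p\le i\le n$, increases and then decreases, and it takes its greatest value $c$ at $t$. Since $\varphi_t\ge c$, the vector $\mathbf z$ increases on $[p,t]$ and decreases on $[t,n]$. Hence $\mathbf z[1,t]\in\mathbb Y(k-1,t)$: for $k=2$ we have $p=1$, and for $k>2$ we apply Lemma 1 with $m=k-1$ and $s=p-1$. Thus $\mathbf z$ is feasible and $t$ is admissible for it.

Each $z_i$ lies between $y_i$ and $\varphi_i$, because, for $i\ge p$, the inequality $y_i>c$ implies $\varphi_i\le c$ by (2.2). By (H), $\Phi(\mathbf z)<\Phi(\mathbf y)$ unless $\mathbf z=\mathbf y$. Optimality gives $\mathbf z=\mathbf y$, which proves the lemma. $\square$

**Theorem 1** (Demetriou [4], for strictly convex $h_i$). *Let $k\ge2$ and let* (H) *hold.*

(a) *The least error is $\gamma(k,n)=\min_{1\le s\le n}[\gamma(k-1,s)+d(s,n)]$.*

(b) *If $\mathbf y$ is optimal, then it has an admissible value $t=t_{k-1}$ such that*

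$$
\gamma(k-1,t)+d(t,n)=\min_{1\le s\le n}[\gamma(k-1,s)+d(s,n)], \tag{2.4}
$$

*and the blocks $\mathbf y[1,t]$ and $\mathbf y[t,n]$ attain $\gamma(k-1,t)$ and $d(t,n)$.*

(c) *Conversely, let $t$ be any solution of* (2.4), *and let $\mathbf u=(u_1,\dots,u_t)$ and $\mathbf v=(v_t,\dots,v_n)$ be any vectors that attain $\gamma(k-1,t)$ and $d(t,n)$. Then $u_t=v_t=\varphi_t$, and the vector with blocks $\mathbf u$ and $\mathbf v$ is optimal, with $t_{k-1}=t$.*

*Proof.* For any $t\in[1,n]$, let $\mathbf u$ and $\mathbf v$ attain $\gamma(k-1,t)$ and $d(t,n)$. By Lemma 1, both

$$
(u_1,\dots,u_{t-1},v_t,\dots,v_n)\quad\text{and}\quad(u_1,\dots,u_t,v_{t+1},\dots,v_n) \tag{2.5}
$$

are feasible. Their errors are $F(t)-e_t(u_t)$ and $F(t)-e_t(v_t)$, so

$$
F(t)\ \ge\ \gamma(k,n)+\max[e_t(u_t),e_t(v_t)]\ \ge\ \gamma(k,n). \tag{2.6}
$$

If $\mathbf y$ is optimal and $t$ is given by Lemma 2, then $e_t(y_t)=0$, and therefore

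$$
\gamma(k,n)=\Phi(\mathbf y[1,t])+\Phi(\mathbf y[t,n])\ \ge\ \gamma(k-1,t)+d(t,n)=F(t). \tag{2.7}
$$

By (2.6), equality holds in (2.7), and hence for each of the two blocks. This proves (a) and (b).

If $t$ satisfies (2.4), then $F(t)=\gamma(k,n)$, so (2.6) forces $u_t=v_t=\varphi_t$. The two vectors (2.5) then coincide and have error $\gamma(k,n)$, which proves (c). $\square$

The vectors (2.5) also occur in the second half of the proof in [4], where they are analyzed through the constraints of the monotonic fits. Here we need only write down their errors.

Theorem 1 applies to any initial block of the data, with any number $m\ge2$ of sections. It therefore generates the numbers $\gamma(m,q)$ recursively from the errors of monotonic fits. By induction on part (c), tracing the minimizers backwards from $t_k=n$ gives sections whose separate best monotonic fits agree with the data at $t_1,\dots,t_{k-1}$ and form an optimal vector. By induction on part (b), every optimal vector is obtained in this way.

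## 3. THE CHOICE OF THE RIGHTMOST INTEGER VARIABLE

When the last turn of an optimal vector is flat, several values of $t_{k-1}$ are admissible, and the statement in [4] does not distinguish between them. We now determine which of them satisfy (2.4). Part (b) below uses a small displacement of a constant block, as does the proof of [4, Lemma 3].

**Theorem 2.** *Let $k\ge2$, let* (H) *hold, let $\mathbf y$ be optimal, and let $r$ be any admissible value for $\mathbf y$.*

(a) *The blocks $\mathbf y[1,r]$ and $\mathbf y[r,n]$ attain $\gamma(k-1,r)$ and $d(r,n)$, and*

$$
F(r)=\gamma(k,n)+e_r(y_r). \tag{3.1}
$$

*Thus $r$ satisfies* (2.4) *if and only if $y_r=\varphi_r$.*

(b) *If every $h_i$ is convex and differentiable at zero, then $y_r=\varphi_r$.*

*Proof.* (a) By Lemma 1, $\mathbf y$ remains feasible if we overwrite $\mathbf y[1,r]$ by a vector that attains $\gamma(k-1,r)$. It also remains feasible if instead we overwrite $\mathbf y[r,n]$ by a vector that attains $d(r,n)$. Neither change can reduce $\Phi$, so both blocks attain these minima. Adding their errors gives (3.1).

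(b) We again take $k$ even, the other case being symmetric. Apply the proof of Lemma 2 to integer variables with $t_{k-1}=r$. Since $\mathbf y=\mathbf z$, the number $c$ is the greatest component of $\mathbf y[p,n]$. Hence $r$ belongs to $M=\{i\in[p,n]:y_i=c\}$. Any $i\in M$ with $\varphi_i\ge c$ could have been chosen as $t$, and so has $\varphi_i=y_i=c$. Thus $\varphi_i\le c$ on $M$.

Lower all the components with indices in $M$ by a small $\varepsilon>0$. The result still increases on $[p,r]$ and decreases on $[r,n]$, so it is feasible for the same reason as $\mathbf z$. A term of $\Phi$ with $i\in M$ and $\varphi_i=c$ grows by $h_i(\varepsilon)=o(\varepsilon)$, because $h_i'(0)=0$. A term with $i\in M$ and $\varphi_i<c$ falls by at least $\varepsilon\,e_i(c)/(c-\varphi_i)$, by convexity. Since $\mathbf y$ is optimal, there is no term of the second kind. In particular $\varphi_r=c=y_r$. $\square$

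Part (b) covers all positively weighted $l_p$ distances with $1<p<\infty$. Its differentiability condition cannot be omitted, even for strictly convex functions. Take $n=3$, $k=2$ and

$$
\varphi=(1,0,1),\qquad h_1(\theta)=h_3(\theta)=\theta^2+2|\theta|,\qquad h_2(\theta)=\theta^2. \tag{3.2}
$$

A feasible $\mathbf y$ has $y_2\ge y_i$ for $i=1$ or $i=3$, and hence

$$
\Phi(\mathbf y)\ \ge\ 2(1-y_i)+y_2^2\ \ge\ 2(1-y_2)+y_2^2\ \ge\ 1 .
$$

Therefore $\mathbf y=(1,1,1)$, whose error is $1$, is optimal. The value $t_1=2$ is admissible, but $y_2\ne\varphi_2$, and (3.1) gives $F(2)=2>1$. The values $t_1=1$ and $t_1=3$ do satisfy (2.4).

Consequently, under the hypotheses of [4], the interpolation conditions of its Lemma 2 and the necessity part of its Theorem 1 are false if they are read as assertions about every choice of the integer variables. Necessity has to be understood for a suitable choice, as in Theorem 1(b) above, and Theorem 2(a) identifies all the suitable choices. The recurrence and the sufficiency part need no qualification.

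## 4. RESTRICTING THE SEARCH

The efficiency of the methods of [4] and [7] comes from searching only among the turning points of the data. In [4] this restriction is deduced from the interpolation conditions just discussed, so we derive it directly from Theorem 1. Let $E\subseteq[1,n]$ contain $1$ and $n$, and let the data be monotonic on each interval whose endpoints are consecutive elements of $E$.

**Lemma 3.** *Equation* (2.4) *has a solution in $E$.*

*Proof.* Let $k$ be even, the other case being symmetric. Let $t$, $\mathbf u$ and $\mathbf v$ be as in Theorem 1(c), so that $u_t=v_t=\varphi_t$, and suppose that $t\notin E$. If $\varphi_{t+1}\ge\varphi_t$, then appending $\varphi_{t+1}$ to $\mathbf u$ and deleting $v_t$ shows that $F(t+1)\le F(t)$. If $\varphi_{t-1}\ge\varphi_t$, then deleting $u_t$ and prefixing $\varphi_{t-1}$ to $\mathbf v$ shows that $F(t-1)\le F(t)$. Thus a solution remains a solution when it is moved to the right along increasing data, or to the left along decreasing data. Repeating the appropriate move brings it into $E$. $\square$

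The lemma applies equally to the first $q$ data for each $q\in E$, with any number $m\ge2$ of sections. Hence the whole recursion can be confined to $E$. It takes $O(k|E|^2)$ operations once the errors of the monotonic fits between pairs of elements of $E$ are available. If the nonzero first differences of the data change sign $\sigma$ times, then we may take $|E|\le\sigma+2$, which gives the operation count of [4] for the recursion.

## 5. CONCLUDING REMARKS

The characterization theorem rests on the truncation (2.3) and the inequality (2.6). Truncation of unimodal sequences is a familiar device; Chatterjee and Lafferty [2], for example, use it to obtain risk bounds. What matters here is the level (2.2), which we have not seen used for this purpose. At this level the new peak interpolates the data, and no component moves away from its datum. The construction does not involve the functions $h_i$, which explains why convexity, uniqueness of monotonic fits and their optimality conditions can all be dispensed with. We have not considered the further accelerations of the algorithm in [4, §4].
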